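\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\def\PP{{\mathbb P}}
\def\cL{{\mathcal L}}
\def\deq{\triangleq}

\begin{document}
\sloppy

\title{Converses for Distributed Estimation\\ via Residual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the converse of Xu and Raginsky for estimating a random parameter from quantized samples sent over a noisy channel. Existing proofs combine three separately established results: tensorization of the strong data processing constant, a contraction bound for repeated channel uses, and the capacity bound for a memoryless channel. We replace all three by one elementary lemma, which limits how far conditioning on one more variable can lower a mutual information. The proof covers general alphabets and channels with feedback. The accompanying Bayes risk bound and the bound for multiple processors are proved as well.
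\end{abstract}

\section{Introduction}
In distributed estimation, a $d$-dimensional parameter is seen only through $n$ samples, which are compressed to $b$ bits and then carried to the estimator by $T$ uses of a noisy channel. The main theorem of Xu and Raginsky \cite[Theorem~2]{XR15} bounds the information about the parameter that survives these stages. It yields lower bounds on the Bayes risk, and sharpens a result of Duchi et al.~\cite{Duchi} for noiseless channels.

The shortest earlier proof that we know of is the one in the journal version \cite[Theorem~4]{XR17}, together with the results it invokes. Like the original, it needs three multi-letter arguments. The first is tensorization of the constant in the strong data processing inequality (SDPI), proved for two factors and extended by induction \cite{AGKN} (see also \cite[Proposition~33.11]{PWbook}). The second is an affine recursion over the channel uses, due to Evans and Schulman \cite{ES} and Polyanskiy and Wu \cite{PW17}, which is unrolled into a geometric sum. The third is the usual capacity converse \cite{CT}.

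These arguments bound the information that an observation delivers. We bound from below the information that it leaves behind, which we call \emph{residual}. The residual obeys one additive rule and one multiplicative rule, and the theorem follows by using each rule at each end of the system:
\begin{center}
\begin{tabular}{l|l|l}
 & additive rule & multiplicative rule\\ \hline
channel & capacity term & channel contraction\\
samples & removal of other rows & sample contraction
\end{tabular}
\end{center}
No SDPI constant of a product channel appears, and there is no induction on $d$ and no series to sum. Beyond definitions, we use only the chain rule, nonnegativity of information, the bound $I(A;B)\le H(A)$, and ordinary data processing.

The gain is in the economy of the whole proof, and it is a moderate one: each of the three earlier arguments is already short, and neither rule is new. The additive rule is an instance of the chain rule. The multiplicative rule is the conditional SDPI of \cite{ES} rearranged, and we prove it from the definition. Our row-by-row decomposition is that of the standard tensorization proof, applied to the residual. Passing to the complement of the delivered information appears in \cite[Eq.~(52)]{PW17}, and accumulating one-step lower bounds on what remains is the ``approximate conservation of entropy'' of Chen and Eldan \cite{CE}. In the quantum setting, Hirche et al.~\cite{HGNW} use conditional contraction both for tensorization and for bounds on networks.

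We first state the tools, then prove the theorem for one processor, and finally pass to $m$ processors. Theorems~1--3 are the three theorems of \cite{XR15}, with the same numbering.

\section{Main tools}
Alphabets are arbitrary standard Borel spaces, and logarithms are to base $2$.

\medskip

\noindent{\em From information to Bayes risk.} Suppose that $W$ is estimated from an observation $X$ under a distortion function $\ell\ge0$. The Bayes risk and the small ball probability are
\begin{align*}
R_{\rm B} &= \inf_\psi \E\big[\ell(W,\psi(X))\big],\\
\cL(W,\rho) &= \sup_{w}\PP\big(\ell(W,w)\le\rho\big).
\end{align*}
The following bound, closely related to those of Chen et al.~\cite{CGZ}, turns any upper bound on mutual information into a converse.
\begin{theorem}\label{th:risk}
The Bayes risk satisfies
\begin{align*}
R_{\rm B} \ge \sup_{\rho>0}\rho\left(1-\frac{I(W;X)+\log 2}{\log(1/\cL(W,\rho))}\right).
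\end{align*}
\end{theorem}
\noindent Appendix~\ref{app:risk} proves it by revealing the indicator of success, as in the classical proof of Fano's inequality \cite{CT} (cf.\ also \cite{DW}). It is not used in the proof of the main theorem.

\medskip

\noindent{\em Two rules for residual information.} For a channel $K$ and an input law $\mu$, let $\mu K$ be the output law. The SDPI constants \cite{AG} are
\begin{align*}
\eta(\mu,K)\deq\sup_{\nu}\frac{D(\nu K\|\mu K)}{D(\nu\|\mu)},\qquad
\eta(K)\deq\sup_\mu\eta(\mu,K),
\end{align*}
where $\nu$ ranges over the laws with $0<D(\nu\|\mu)<\infty$, and an empty supremum is $0$. By data processing, both lie in $[0,1]$.

If $S-(A,Z)-B$ is a Markov chain, the two chain-rule expansions of $I(S;A,B|Z)$ give
\begin{align}\label{eq:split}
I(S;A|Z)=I(S;B|Z)+I(S;A|Z,B).
\end{align}
The first term on the right is what $B$ delivers about $S$, and the second is the residual. We need just one lemma about it (see Appendix~\ref{app:rules} for the proof).

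\begin{lemma}\label{lm:rules}
Let $S,A,Z,B$ be random variables with $I(S;A|Z)<\infty$. Then
\begin{align}\label{eq:add}
I(S;A|Z,B)\ge I(S;A|Z)-I(A;B|Z).
\end{align}
Suppose in addition that $P_{B|S,A,Z}=K(\cdot|F)$ for some function $F$ of $(A,Z)$, and that $\eta(P_{F|Z},K)\le c$ almost surely. Then
\begin{align}\label{eq:mult}
I(S;A|Z,B)\ge(1-c)\,I(S;A|Z).
\end{align}
\end{lemma}

\section{Results for a single processor}\label{sec:single}
The model of \cite{XR15} has the following components.
\begin{itemize}
\item The parameter $W=(W_1,\ldots,W_d)$ has independent coordinates, which may be discrete or continuous.
\item The samples form a $d\times n$ array $X^n$. Given $W$, its entries are independent, and those in the $j$th row $X^n_j$ have a common law determined by $W_j$. In particular, the pairs $(W_j,X^n_j)$ are independent.
\item The array is quantized to a $b$-bit message $Y=\varphi_1(X^n)$, which is encoded as $U^T=\varphi_2(Y)$.
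\item The channel $P_{V|U}$ has capacity $C=\sup_{P_U}I(U;V)$ and is memoryless: given $(W,X^n,Y,V^{t-1})$, the output $V_t$ has law $P_{V|U}(\cdot|U_t)$.
\item The estimate of $W$ is $\psi(V^T)$.
\end{itemize}
We write $r\wedge s$ for $\min\{r,s\}$, and set
\begin{align*}
\alpha&\deq\max_{1\le j\le d}\eta(P_{X^n_j},P_{W_j|X^n_j}),\\
\eta&\deq\eta(P_{V|U}),\qquad \eta_T\deq1-(1-\eta)^T .
\end{align*}
If $X^n$ is not discrete, then $H(X^n)=\infty$.

\begin{theorem}\label{th:single}
Every $\varphi_1$, $\varphi_2$, and $\psi$ satisfy
\begin{align*}
I(W;V^T)\le\min\Big\{&\big(H(X^n)\wedge b\big)\alpha\eta_T,\\
&\ I(W;X^n)\eta_T,\ CT\Big\}.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Each residual below has $Y$ as one of its two arguments, so it is at most $b$ and hence finite.

\emph{The channel.} Let $r_t=I(W;Y|V^t)$, with $r_0=I(W;Y)$. Because the channel is memoryless, Lemma~\ref{lm:rules} applies to $(S,A,Z,B)=(W,Y,V^{t-1},V_t)$ with $F=U_t$ and $c=\eta$, and $I(Y;V_t|V^{t-1})\le I(U_t;V_t|V^{t-1})\le C$. The two rules read
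\begin{align}\label{eq:step}
r_t\ge r_{t-1}-C,\qquad r_t\ge(1-\eta)r_{t-1}.
\end{align}
By \eqref{eq:split} for the chain $W-Y-V^T$, we therefore have
\begin{align}\label{eq:channel}
I(W;V^T)=r_0-r_T\le CT\wedge\eta_T r_0 .
\end{align}

\emph{The samples.} Let $X^n_{<j}$ denote the first $j-1$ rows, and $W_{-j}$ the coordinates of $W$ other than $W_j$. With $S=Y$ and $A=X^n_j$, the two rules give
\begin{align*}
I(Y;X^n_j|X^n_{<j},W)&\ge I(Y;X^n_j|X^n_{<j},W_j)\\
&\ge(1-\alpha)\,I(Y;X^n_j|X^n_{<j}).
\end{align*}
The first step is \eqref{eq:add} with $B=W_{-j}$, since independence of the pairs gives $I(X^n_j;W_{-j}|X^n_{<j},W_j)=0$. The second is \eqref{eq:mult} with $B=W_j$ and $F=X^n_j$, since the same independence gives $P_{W_j|X^n,Y}=P_{W_j|X^n_j}$ and $P_{X^n_j|X^n_{<j}}=P_{X^n_j}$. Summing over $j$ yields $I(Y;X^n|W)\ge(1-\alpha)I(Y;X^n)$. By \eqref{eq:split} for the chain $Y-X^n-W$, this says that
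\begin{align}\label{eq:source}
r_0=I(Y;W)\le\alpha I(Y;X^n).
\end{align}

Thus $r_0\le\alpha(H(X^n)\wedge b)$. Also $r_0\le I(W;X^n)$ by data processing. Inserting these two bounds into \eqref{eq:channel} proves the theorem.
\end{IEEEproof}

The same proof gives the stronger statement that Xu and Raginsky later obtained for channels with feedback \cite[Theorem~4]{XR17}.

\begin{corollary}
Theorem~\ref{th:single} remains true when each $U_t$ is a function of $(Y,V^{t-1})$. Moreover, $CT$ may be replaced by $\alpha CT$.
\end{corollary}
\begin{IEEEproof}
Lemma~\ref{lm:rules} allows $F$ to depend on $Z$, and $W-X^n-Y-V^T$ is still a Markov chain, so feedback changes nothing in the proof. For the second claim, run the channel step with $S=X^n$ to get $I(X^n;V^T)\le CT$. The derivation of \eqref{eq:source} used only two properties of $Y$: the chain $W-X^n-Y$, and $I(Y;X^n)\le b$. Both hold for $V^T$, so $I(W;V^T)\le\alpha I(X^n;V^T)$.
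\end{IEEEproof}

Since the two rules act on the same quantity, we may also switch from one to the other in the middle of the block. The resulting bound can alternatively be extracted from the nonlinear recursion in \cite[Theorem~11]{PW17}.

\begin{corollary}\label{co:switch}
Let $M=\alpha(H(X^n)\wedge b)\wedge I(W;X^n)$ and $\eta_0=0$. For each $s\in\{0,\ldots,T\}$,
\begin{align*}
I(W;V^T)\le\eta_{T-s}M+(1-\eta_{T-s})\,sC .
\end{align*}
\end{corollary}
\begin{IEEEproof}
Use the first inequality of \eqref{eq:step} for $t\le s$ and the second for $t>s$. This gives $r_T\ge(1-\eta_{T-s})(r_0-sC)$. Now use $I(W;V^T)=r_0-r_T$ and $r_0\le M$.
\end{IEEEproof}
\noindent The endpoints $s=0$ and $s=T$ together are Theorem~\ref{th:single}.

\medskip

\noindent{\bf Example: Two bits over an erasure channel.} Let $W=X^n=Y$ be uniform on $\{0,1\}^2$, let $T=4$, and let $P_{V|U}$ be the binary erasure channel with erasure probability $1/2$. Then $M=2$ and $\eta=C=1/2$. Theorem~\ref{th:single} gives $I(W;V^T)\le15/8$, whereas Corollary~\ref{co:switch} with $s=2$ gives $7/4$.

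\section{A result for multiple processors}
Now let $m$ processors observe arrays that are conditionally independent given $W$, each distributed as in Section~\ref{sec:single}. Processor $i$ quantizes and encodes its own array and uses its own independent copy of the channel, with output $V^T_{(i)}$. The estimator receives $V^{m\times T}=(V^T_{(1)},\ldots,V^T_{(m)})$.

\begin{theorem}
For any quantizers and encoders,
\begin{align*}
I(W;V^{m\times T})\le m\min\Big\{&\big(H(X^n)\wedge b\big)\alpha\eta_T,\\
&\ I(W;X^n)\eta_T,\ CT\Big\}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
We use the standard reduction to one processor, as in \cite{XR15,Duchi}. Let $Z_i=(V^T_{(1)},\ldots,V^T_{(i-1)})$. Since $Z_i$ and $V^T_{(i)}$ are independent given $W$,
\begin{align*}
I(W;V^T_{(i)}|Z_i)\le I(W,Z_i;V^T_{(i)})=I(W;V^T_{(i)}).
\end{align*}
Sum over $i$ and bound each term by Theorem~\ref{th:single}.
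\end{IEEEproof}

\appendices

\section{Proof of Theorem~\ref{th:risk}}\label{app:risk}
Fix $\psi$ and $\rho$. We may assume that $I(W;X)<\infty$ and $\cL(W,\rho)<1$, since otherwise the bound is vacuous. Let $J$ be the indicator of $\{\ell(W,\psi(X))\le\rho\}$, and let $p=\PP(J=1)$. Given $X=x$ and $J=1$, the parameter lies in a set of prior probability at most $\cL(W,\rho)$. Whenever $\nu(G)=1$, data processing gives $D(\nu\|\mu)\ge\log(1/\mu(G))$. Hence
\begin{align*}
I(W;X)+\log2&\ge I(W;X,J)=\E\,D(P_{W|X,J}\|P_W)\\
&\ge p\log\big(1/\cL(W,\rho)\big).
\end{align*}
If $\cL(W,\rho)=0$, this forces $p=0$. In all cases the theorem follows from $\E[\ell(W,\psi(X))]\ge\rho(1-p)$.

\section{Proof of Lemma~\ref{lm:rules}}\label{app:rules}
The additive rule \eqref{eq:add} is
\begin{align*}
I(S;A|Z)&\le I(S,B;A|Z)\\
&=I(A;B|Z)+I(S;A|Z,B).
\end{align*}
Under the additional hypothesis, $P_{B|S,Z}=P_{F|S,Z}K$ and $P_{B|Z}=P_{F|Z}K$. The definition of the SDPI constant then gives
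\begin{align*}
I(S;B|Z)&=\E\,D(P_{F|S,Z}K\,\|\,P_{F|Z}K)\\
&\le c\,\E\,D(P_{F|S,Z}\,\|\,P_{F|Z})\le c\,I(S;A|Z).
\end{align*}
Here the last expectation equals $I(S;F|Z)\le I(S;A|Z)<\infty$, so the divergence inside it is almost surely finite, as the definition requires. Substituting into \eqref{eq:split} gives \eqref{eq:mult}.

\end{document}
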